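# A Subpolynomial Competitive Ratio for Online Survivable Network Design

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In *online survivable network design*, requests arrive one at a time in a known undirected graph with edge costs. Each asks for some number of edge-disjoint paths between two vertices, and must be met at once by buying edges. The algorithm of Gupta, Krishnaswamy and Ravi loses a factor linear in the largest requirement $k$. Later algorithms for general requests avoid this factor only by providing fewer paths or by duplicating edges.

We give a randomized algorithm that meets every request exactly and is $2^{O(\sqrt{\log m\log\log m})}$-competitive against an oblivious adversary, for every $k$, on graphs with at most $m$ vertices and edges. The algorithm is finite, but we do not claim polynomial running time.

The result follows from a general reduction of online covering to two-stage stochastic covering. The reduction needs an LP relaxation with small integrality gap, and a bound on the two-stage optimum by the expected optimum of a sample. We prove such a bound for survivable network design.

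**Keywords:** Online Algorithms, Stochastic Optimization, Network Design

## 1. INTRODUCTION

There are two standard ways to model uncertain demand in network design. In the two-stage stochastic model, we buy some edges, see a set of demands drawn from a known distribution, and complete the network at inflated prices. In the online model, there is no distribution, and demands keep arriving in an order chosen by an adversary. An online algorithm easily yields a stochastic one. The two-stage model appears much weaker: Gupta and Kumar [12] showed that it costs only a constant factor for Steiner forest, where online algorithms must lose a logarithm.

We show that a two-stage theorem can nevertheless be turned into an online one, and we use this to make progress on *online survivable network design*. Here we know an undirected multigraph $G=(V,E)$ with costs $c_e\ge0$. A *request* $(s,t,r)$ asks for $r$ edge-disjoint $s$-$t$ paths, and we assume that $G$ contains them. Each request must be satisfied on arrival. Purchases are permanent, and each edge can be bought only once. Throughout, $n=|V|$, $m=\max(|V|,|E|)$, and $k$ is the largest requirement.

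Gupta, Krishnaswamy and Ravi [11] gave an $O(k\log^3n)$-competitive algorithm. Whether the linear dependence on $k$ is necessary has been asked since then [8, 16]. To our knowledge, all earlier bounds for general requests with exact connectivity are polynomial in $n$ once $k$ is.

**Theorem 1.1** *Online survivable network design with arbitrary requirements has a randomized algorithm, not necessarily running in polynomial time, whose competitive ratio against an oblivious adversary is $2^{O(\sqrt{\log m\log\log m})}$.*

For simple graphs the ratio is $n^{o(1)}$. We do not obtain a polylogarithmic ratio, and the algorithm solves zero-sum games of at least exponential size. Both limitations remain open.

The link between the two models is the following inequality. Let a *scenario* $R$ be a set of requests, and let $\mathsf{OPT}(R\mid F)$ be the least cost of extending the edge set $F$ to satisfy $R$. A problem has *sampling ratio* at most $\alpha$ if, for every $F$, every distribution $\pi$ on scenarios and every integer $N\ge1$, some set $H$ satisfies

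$$c(H)+N\cdot\mathbf E_{R\sim\pi}\,\mathsf{OPT}(R\mid F\cup H)\;\le\;\alpha\cdot\mathbf E\,\mathsf{OPT}(R_1\cup\dots\cup R_N\mid F).\tag{1.1}$$

Here $R_1,\dots,R_N$ are independent draws from $\pi$. The left side is the two-stage objective with inflation $N$. The definition makes sense for any covering problem (see Section 2).

**Theorem 1.2** *Suppose a covering problem on a ground set $E$ has sampling ratio at most $\alpha$, and a relaxation with integrality gap at most $\alpha$, where $\alpha\geq 1$. For every $q\ge2$ there is a randomized online algorithm, with unrestricted running time, whose competitive ratio on oblivious sequences of at most $q$ requests is*
$$O\big(\alpha^2\cdot4^{\sqrt{\log q\,\log2\alpha}}\cdot\log 2|E|\big).$$

**Theorem 1.3** *Survivable network design has sampling ratio $O(\log^6n\,\log^22k)$.*

For Theorem 1.2, we maintain a fractional solution online and cut time into nested blocks during which it grows little. At the start of a block we treat all the requests that the block could contain as a second stage. The minimax theorem replaces the distribution in (1.1) by a guarantee for each such scenario.

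Theorem 1.3 takes most of the work. Raising connectivity one unit at a time would lose a power of $k$. Raising it in bulk requires handling nearly tight cuts, which can cross in complicated ways. We therefore add to each cut's value a term logarithmic in the size of its vertex set. Nearly tight sets of similar size are then either almost equal or almost disjoint. Splitting off divides a sampled solution among the almost disjoint groups, and a random search tree divides it further within each group.

### 1.1 Related Work

Offline, Steiner forest [1] and survivable network design [18] have 2-approximations. The stochastic Steiner forest algorithm of [12] was later complemented by a sampling algorithm [13]. Comparing the two-stage cost with the optimum of a sample, as in (1.1), comes from the boosted sampling framework [15]. Garg et al. [9] used that framework for online requests drawn independently from a fixed distribution. Theorem 1.2 makes no distributional assumption.

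Online Steiner forest has a logarithmic competitive ratio [4], and so does survivable network design when edges may be duplicated [22]. Without duplication, Dehghani et al. [8] obtain a polylogarithmic ratio while providing half of the requested paths. Hajiaghayi and Seddighin [16] reduce the lost fraction to any $\varepsilon>0$, with ratio $1/\varepsilon$ times a polylogarithm, and leave exact connectivity open. Tight or nearly tight bounds are known for augmenting a given network by one unit [17, 21].

We borrow several ideas. Solving an LP online and rounding it follows [2, 5], and the use of minimax follows [23]. Rebuilding at nested time scales is common in dynamic data structures [3]. Reducing the largest deficiency first is due to Goemans et al. [10]. Charging terminals to nearly disjoint pieces of a solution resembles the single-sink arguments of [6, 7].

## 2. NOTATION AND PRELIMINARIES

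A *covering problem* has a finite ground set $E$, costs $c\ge0$, and a finite set of requests. Each request $\omega$ is *satisfied* by a nonempty family of subsets of $E$ that is closed under supersets. We write $\mathsf{OPT}(R)=\mathsf{OPT}(R\mid\emptyset)$ and $c(x)=\sum_ec_ex_e$. The symbol $\log$ denotes the binary logarithm.

A *relaxation* assigns to each request a set $P_\omega\subseteq\mathbb R^E_{\ge0}$. This set is defined by finitely many constraints $a\cdot x\ge1$ with $a\ge0$, and it contains the indicator of every set that satisfies $\omega$. We say that $x$ *covers* $R$ if $x\in P_\omega$ for all $\omega\in R$. The *integrality gap* is at most $\alpha$ if $\mathsf{OPT}(R)\le\alpha\,c(x)$ whenever $x$ covers $R$.

The following standard observation shows that a bound on the sampling ratio is necessary for an online algorithm.

**Theorem 2.1** *If a covering problem has a $\rho$-competitive algorithm for every cost vector, then its sampling ratio is at most $2\rho$.*

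PROOF. Give the elements of $F$ cost zero, and feed $R_1,\dots,R_N$ to the algorithm. Let $H$ be its solution just before $R_j$, for a uniformly random $j$. Since $R_j$ is independent of $H$, each term on the left of (1.1) has expectation at most the algorithm's expected total cost. Some outcome of $H$ is at least as good as the average. □

We use three published results.

- **LP rounding [18].** Suppose $x\in[0,1]^E$ gives value at least $r$ to every $s$-$t$ cut, for each $(s,t,r)\in R$. Then $\mathsf{OPT}(R)\le2c(x)$.
- **Online fractional covering [5, 14].** When constraints $a\cdot x\ge1$ with $a\ge0$ arrive online, a deterministic algorithm maintains a nondecreasing feasible $x\geq 0$ of cost $O(\log2|E|)$ times the fractional optimum.
- **Splitting off [19, 20].** Let $v$ be a vertex of a multigraph in which all degrees are even. The edges at $v$ can be paired, and each pair $uv,vw$ replaced by $uw$, without reducing the edge-connectivity between any two other vertices.

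Let $\partial X$ be the set of edges with exactly one end in $X$, and put $d_H(X)=|H\cap\partial X|$. Let $d_H(X,Y)$ count the edges of $H$ between disjoint sets $X$ and $Y$. Then

$$d_H(X)+d_H(Y)\ge d_H(X\cap Y)+d_H(X\cup Y),\tag{2.1}$$
$$d_H(X)+d_H(Y)=d_H(X\setminus Y)+d_H(Y\setminus X)+2d_H\big(X\cap Y,\,V\setminus(X\cup Y)\big).\tag{2.2}$$

## 3. LP RELAXATION AND ONLINE ROUNDING

For a request $\omega=(s,t,r)$, define $P_\omega$ by

$$\sum_{e\in\partial X\setminus J}x_e\ge r-|J|\qquad\text{for all }X\text{ with }s\in X,\ t\notin X,\text{ and all }J\subseteq\partial X\text{ with }|J|<r.$$

Let $x\in P_\omega$, and cap its coordinates at 1. The capped vector gives each $s$-$t$ cut $X$ value at least $r$. Indeed, let $J=\{e\in\partial X:x_e\ge1\}$. Either $|J|\ge r$, or the constraint for $J$ applies. So this relaxation has integrality gap at most 2.

There are at most $m^3$ distinct requests, and repetitions can be ignored. Theorem 1.1 therefore follows from Theorems 1.2 and 1.3, with $q=m^3$ and $\alpha=O(\log^8m)$. The rest of this section proves Theorem 1.2 for an arbitrary covering problem.

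### 3.1 High-Level Algorithm

We run the fractional algorithm to obtain $x_1\le x_2\le\cdots$, where $x_\tau$ covers the first $\tau$ requests. Since the adversary is oblivious, these vectors do not depend on our random choices. We buy all elements of cost zero at the start, which handles the times when $c(x_\tau)=0$.

A *phase* consists of the times with $C/2<c(x_\tau)\le C$, where $C$ is a power of two. Each phase is handled separately. Set

$$L=\Big\lceil\sqrt{\log q/\log2\alpha}\,\Big\rceil,\qquad b=2\lceil q^{1/L}\rceil,\qquad w_j=C/b^j,\qquad\kappa_j=3\alpha(2\alpha)^j.$$

The whole phase is the only *block* of level 0. For $1\le j\le L$, a block of level $j$ is a maximal interval of the phase on which $\lfloor c(x_\tau)/w_j\rfloor$ is constant. The blocks are nested, and the start of a block is recognized online. There are at most $b^j$ blocks of level $j$, and within each the fractional cost grows by at most $w_j$.

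Let $x_B$ be the first fractional solution of a block $B$ of level $j$. Call a scenario *near* $B$ if it is covered by $x_B+y$ for some $y\ge0$ with $c(y)\le2w_j$. When $B$ starts, we make sure that we own a random set $F_B$ with

$$\mathbf E\,\mathsf{OPT}(R\mid F_B)\le\kappa_jw_j\qquad\text{for every scenario }R\text{ near }B.\tag{3.1}$$

Blocks that start together are processed in increasing order of level. After that, we satisfy the current request by a cheapest augmentation.

### 3.2 Starting a Block

At level 0, a near scenario is covered at cost at most $3C$. By the integrality gap, $F_B=\emptyset$ satisfies (3.1). Every other block extends the set of its parent.

**Lemma 3.1** *Let $B'$ be a block of level $j+1$ inside a block $B$ of level $j$, and suppose $F_B$ satisfies (3.1). When $B'$ starts, we can choose a random set $H$ with $\mathbf E\,c(H)\le\alpha\kappa_jw_j$ such that $F_{B'}=F_B\cup H$ satisfies (3.1).*

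PROOF. Put $N=b/2$, and consider the following finite zero-sum game. The minimizer chooses a map $F\mapsto H(F)$ on subsets of $E$. The maximizer chooses a scenario $R$ near $B'$. The payoff is

$$\mathbf E_{F_B}\big[\,c(H(F_B))+N\cdot\mathsf{OPT}(R\mid F_B\cup H(F_B))\,\big].$$

The distribution of $F_B$ is determined by the input so far, so the algorithm knows this game.

Suppose $R_1,\dots,R_N$ are near $B'$, with witnesses $y_1,\dots,y_N$. Their union is covered by $x_B+y$, where $y=(x_{B'}-x_B)+\sum_iy_i$. Since $c(y)\le w_j+2Nw_{j+1}=2w_j$, the union is near $B$.

Now fix a mixed strategy $\pi$ of the maximizer, and let $H(F)$ be the set given by (1.1). The expected payoff is at most

$$\alpha\cdot\mathbf E_{R_1,\dots,R_N\sim\pi}\,\mathbf E_{F_B}\,\mathsf{OPT}(R_1\cup\dots\cup R_N\mid F_B)\le\alpha\kappa_jw_j.$$

By the minimax theorem, some mixed strategy of the minimizer achieves this bound against every $R$. We draw a map from it using fresh randomness, and apply the map to $F_B$.

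Both terms of the payoff are nonnegative. The first gives the bound on $\mathbf E\,c(H)$. The second gives $\mathbf E\,\mathsf{OPT}(R\mid F_{B'})\le\alpha\kappa_jw_j/N=\kappa_{j+1}w_{j+1}$. □

### 3.3 The Cost of a Phase

By Lemma 3.1, the purchases at the starts of blocks have expected cost at most

$$\sum_{j<L}b^{j+1}\alpha\kappa_jw_j\le b\kappa_LC.$$

Each request is near its block of level $L$, so its final augmentation has expected cost at most $\kappa_Lw_L\le\kappa_LC/q$. The phase therefore costs at most $(b+1)\kappa_LC$ in expectation.

The values of $C$ over all phases sum to at most four times the final fractional cost. Moreover, $(b+1)\kappa_L=O\big(\alpha^24^{\sqrt{\log q\log2\alpha}}\big)$. Together with the guarantee of the fractional algorithm, this proves Theorem 1.2.

## 4. ANALYSIS OF THE SAMPLING RATIO

We now prove Theorem 1.3. By setting the cost of $F$ to zero, we may assume that $F=\emptyset$ in (1.1). We also assume $n\ge3$. In each scenario we keep only the largest requirement for each pair, and we include both orientations $(s,t,r)$ and $(t,s,r)$. Following [12], we call first-stage edges *bought* and second-stage edges *rented*.

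Section 4.1 divides the construction into polylogarithmically many steps. Sections 4.2 and 4.3 describe the cuts that one step must repair. Sections 4.4 and 4.5 bound the costs.

### 4.1 Raising Connectivity in Steps

Fix $\varepsilon=1/100$. For a parameter $D>0$, put

$$A=\frac{D}{4\ln n},\qquad\delta=\varepsilon^2A.$$

A *cut for* the request $(s,t,r)$ is a set $X$ with $s\in X$ and $t\notin X$. A cut always carries its request. Its *slack* with respect to an edge set $H$ is

$$\mathrm{sl}(X)=d_H(X)+A\ln\frac{|X|}{n}-(r-D).$$

The logarithmic term lies in $[-D/4,0]$. Hence

$$d_H(X)\le r-3D/4+\mathrm{sl}(X).\tag{4.1}$$

Call $H$ *$D$-good* for a scenario if all cuts for its requests have nonnegative slack. This property is preserved by adding edges. We need three further observations.

- The empty set is $2k$-good.
- If all slacks are at least $\delta$, then $H$ is $(D-\delta)$-good. This is because decreasing $A$ can only increase the logarithmic term.
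- If $H$ is $D$-good with $D<1$, then $d_H(X)>r-1$ for all cuts. So $H$ satisfies the scenario, by Menger's theorem.

It therefore suffices to take $\sigma=O(\log n\log2k)$ steps, each replacing $D$ by $D-\delta$.

One step uses a pool of scenarios $R_1,\dots,R_N$. For $S\subseteq[N]$, let $\mathsf{Sol}(S)$ be an optimal solution for $\bigcup_{i\in S}R_i$, chosen as a function of that union. Put

$$h=\lceil25\ln n\rceil,\qquad p=\frac1{2h},\qquad T=\lceil8h^2\ln(2n^4)\rceil.$$

Draw independent sets $S_1,\dots,S_T\subseteq[N]$, each containing every index independently with probability $p$. Define

$$F^{-i}=\mathsf{Sol}([N]\setminus\{i\})\ \cup\bigcup_{\tau:\,i\notin S_\tau}\mathsf{Sol}(S_\tau).$$

This set does not depend on $R_i$, so it can be bought before $R_i$ is known.

**Theorem 4.1** *Suppose $H$ is $D$-good for each of $R_1,\dots,R_N$. Let $J_i$ be a cheapest set such that $H\cup F^{-i}\cup J_i$ is $(D-\delta)$-good for $R_i$. Then*
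$$\mathbf E\sum_ic(J_i)\le\beta\cdot\mathsf{OPT}(R_1\cup\dots\cup R_N),\qquad\text{where }\beta=O(\log^4n).$$

Until the end of Section 4.4, the pool and $H$ are fixed. All cuts are for requests in the pool, and slacks are taken with respect to $H$, so they are nonnegative.

### 4.2 The Structure of Critical Cuts

Write $(s_X,t_X,r_X)$ for the request of a cut $X$. Define

$$X\preceq Y\quad\text{if}\quad s_X\in Y\text{ and }t_Y\notin X.$$

Two cuts are *comparable* if $X\preceq Y$ or $Y\preceq X$. We will not need $\preceq$ to be transitive. Two cuts are *opposed* if either $s_X\notin Y$ and $s_Y\notin X$, or $t_X\in Y$ and $t_Y\in X$.

**Lemma 4.2** *Let $X,Y$ be cuts. Put $\theta=|X\cap Y|/|X|$, $\theta'=|X\cap Y|/|Y|$ and $\Sigma=\mathrm{sl}(X)+\mathrm{sl}(Y)$.*

*(i) If $X\preceq Y$, then $X\cap Y$ is a cut for the request of $X$, the set $X\cup Y$ is a cut for the request of $Y$, and*
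$$\mathrm{sl}(X\cap Y)+\mathrm{sl}(X\cup Y)+A(1-\theta)(1-\theta')\le\Sigma.$$

*(ii) If $X,Y$ are opposed, then $X\setminus Y$ and $Y\setminus X$ are cuts, one for each of the two requests up to orientation, and*
$$\mathrm{sl}(X\setminus Y)+\mathrm{sl}(Y\setminus X)+2d_H\big(X\cap Y,V\setminus(X\cup Y)\big)+A(\theta+\theta')\le\Sigma.$$

*(iii) If $\Sigma<A/2$, then $X,Y$ are comparable or opposed.*

PROOF. In (i) and (ii), the definitions show that the stated sets are cuts. The requirements then cancel between the two sides. Part (i) follows from (2.1) and
$$\ln\frac{|X\cap Y|\,|X\cup Y|}{|X|\,|Y|}=\ln\big(1-(1-\theta)(1-\theta')\big)\le-(1-\theta)(1-\theta').$$
Part (ii) follows from (2.2) and $\ln(1-\theta)+\ln(1-\theta')\le-\theta-\theta'$.

For (iii), suppose the cuts are neither comparable nor opposed. As they are not opposed, we may assume $s_X\in Y$. Then $t_Y\in X$, since $X\not\preceq Y$. Next $t_X\notin Y$, since they are not opposed. Finally $s_Y\notin X$, since $Y\not\preceq X$.

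Thus $X\cap Y$ and $X\cup Y$ both separate the pair of $X$, while $X\setminus Y$ and $Y\setminus X$ both separate the pair of $Y$. Add the two computations above. The requirements cancel again, and the four new slacks are nonnegative. So
$$2\Sigma\ge A\big((1-\theta)(1-\theta')+\theta+\theta'\big)\ge A.\qquad\square$$

Partition the sizes $1,\dots,n$ into $O(\log n)$ classes of the form $[\mu,(1+\varepsilon)\mu)$, and fix one class. A *critical cut with owner $i$* is a cut for a request of $R_i$ whose size is in this class and whose slack is less than $\delta$.

**Lemma 4.3** *Comparability is an equivalence relation on critical cuts. Call its classes* groups. *Cuts in the same group satisfy $|X\triangle Y|\le4\varepsilon\mu$. Cuts in different groups are opposed, and satisfy $|X\cap Y|\le\varepsilon\mu$.*

PROOF. For comparable cuts, Lemma 4.2(i) gives $(1-\theta)(1-\theta')<2\varepsilon^2$. So one of the two set differences has size at most $1.5\varepsilon\mu$. The other is larger by at most $\varepsilon\mu$.

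Incomparable cuts are opposed by part (iii). Part (ii) then gives $\theta<2\varepsilon^2$, so $|X\cap Y|\le\varepsilon\mu$.

Two cuts comparable to a common cut differ in at most $8\varepsilon\mu$ vertices. They share more than $\varepsilon\mu$ vertices, and so they are comparable. □

Let $U_K$ be the union of the cuts in a group $K$. A *terminal* is an endpoint of a request that has a critical cut.

**Lemma 4.4** *Each terminal belongs to $U_K$ for at most two groups $K$.*

PROOF. Suppose a terminal $v$ lies in $I=X_1\cap X_2\cap X_3$, for cuts from three different groups. We first show that $d_H(I)<9\delta$.

Apply Lemma 4.2(ii) to each pair $X_a,X_b$. Fewer than $\delta$ edges of $H$ join $I$ to $V\setminus(X_a\cup X_b)$. So fewer than $3\delta$ edges join $I$ to vertices that lie in at most one of the three sets.

The same lemma shows that $X_1\setminus X_3$ and $X_2\setminus X_3$ are cuts of slack less than $2\delta$. Each has at least $(1-\varepsilon)\mu$ vertices, and they share at most $\varepsilon\mu$. By part (i) they are not comparable, so by part (iii) they are opposed. Both avoid $I$. Part (ii) now shows that fewer than $2\delta$ edges join $(X_1\cap X_2)\setminus X_3$ to $I$. By symmetry, fewer than $6\delta$ edges join $I$ to vertices in exactly two of the sets. This proves the bound on $d_H(I)$.

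Let $Y$ be a critical cut whose request has endpoint $v$. Put $Z=I\cap Y$ if $v\in Y$, and $Z=I\setminus Y$ otherwise. Then $Z$ separates the same pair as $Y$. Also $d_H(Z)\le d_H(Y)+d_H(I)$ and $|Z|\le\varepsilon|Y|$. Hence $\mathrm{sl}(Z)<10\delta+A\ln\varepsilon<0$, a contradiction. □

A request may have exponentially many critical cuts, but few of them can be distinguished by $\preceq$. Say that two critical cuts belong to the same *item* if they have the same owner and request, and they have the same relations under $\preceq$, in both directions, with every critical cut. Each item lies in one group, and $\preceq$ is well defined on items.

**Lemma 4.5** *Each owner has at most $(n+1)^2$ items for each request.*

PROOF. All critical cuts for a request $(s,t,r)$ are comparable, so they lie in one group $K$. Put
$$P=\{s_Y:Y\in K,\ t\notin Y\},\qquad Q=\{t_Y:Y\in K,\ s\in Y\}.$$
The item of such a cut $W$ is determined by $W\cap P$ and $W\cap Q$. It suffices to show that each of these two families of traces is a chain under inclusion.

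Suppose $W,W'$ have incomparable traces on $P$. Choose $Y,Y'\in K$ avoiding $t$, with $s_Y\in W\setminus W'$ and $s_{Y'}\in W'\setminus W$. Then $Y\preceq W$ and $Y'\preceq W'$. So $Y\cap W$ and $Y'\cap W'$ are cuts for the requests of $Y$ and $Y'$, each with slack less than $2\delta$. Each misses the source of the other, so they are opposed.

Suppose instead that the traces on $Q$ are incomparable. Choose $Y,Y'\in K$ containing $s$, with $t_Y\in W'\setminus W$ and $t_{Y'}\in W\setminus W'$. Then $W\preceq Y$ and $W'\preceq Y'$. So $W\cup Y$ and $W'\cup Y'$ are cuts for the requests of $Y$ and $Y'$, each with slack less than $2\delta$. Each contains the sink of the other, so they are opposed.

In either case, Lemma 4.3 shows that the two new cuts have size at most $1.05\mu$ and share at least $0.88\mu$ vertices. Lemma 4.2(ii) gives $A<4\delta$, a contradiction. □

### 4.3 Dividing a Sampled Solution

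Say that an edge set $F$ *hits* a cut $X$ if $d_{F\setminus H}(X)\ge\delta$. By (4.1), a set that satisfies a request hits all its critical cuts.

Fix $S\subseteq[N]$ and let $F=\mathsf{Sol}(S)$. We first divide $F$ among the groups.

**Lemma 4.6** *There are sets $F_K\subseteq F\setminus H$, one for each group, such that every edge lies in at most eight of them and the following holds. If $(s,t,r)$ has a critical cut with owner in $S$, and $Z\subseteq U_K$ is any cut for this request, then $d_H(Z)+d_{F_K}(Z)\ge r$.*

PROOF. Double every edge of $F$, and split off all vertices other than terminals, discarding loops. The edges of the resulting graph correspond to edge-disjoint trails between terminals in the doubled graph. Let $F_K$ consist of the edges outside $H$ that are used by a trail with an end in $U_K$.

An edge is used by at most two trails, and each trail has two ends. By Lemma 4.4, the edge lies in at most eight sets $F_K$.

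Splitting off preserves connectivity at least $2r$ between $s$ and $t$. So at least $2r$ trails have exactly one end in $Z$. Each of them uses a copy of an edge of $(H\cup F_K)\cap\partial Z$, and each edge has two copies. □

Within a group, the cuts that $F$ fails to hit let us divide $F_K$ further.

**Lemma 4.7** *Let $W_1,\dots,W_g,W_{g+1}=Y$ be critical cuts in a group $K$, where $0\le g<h$. Suppose the owner of $Y$ is in $S$, and $F$ hits none of $W_1,\dots,W_g$. Suppose each $W_j$ with $j\le g$ is labelled in one of two ways:*

- upper, *in which case $W_{j'}\preceq W_j$ for all $j'>j$;*
- lower, *in which case $W_j\preceq W_{j'}$ for all $j'>j$.*

*Define the* zone *$\Omega$ to be the set of vertices that lie in every upper cut and in no lower cut. Then the edges of $F_K$ with both ends in $\Omega$ hit $Y$.*

PROOF. Put $Y_0=Y$. Let $Y_j=Y_{j-1}\cap W_j$ if $W_j$ is upper, and $Y_j=Y_{j-1}\cup W_j$ if it is lower. We claim that $Y_j$ is a cut for the request of $Y$, with slack less than $(j+1)\delta$.

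If $W_j$ is upper, then $s_Y\in W_j$. The sink of $W_j$ lies neither in $Y$ nor in any earlier lower cut, so it is outside $Y_{j-1}$. Thus $Y_{j-1}\preceq W_j$.

If $W_j$ is lower, then $t_Y\notin W_j$. The source of $W_j$ lies in $Y$ and in every earlier upper cut, so it is in $Y_{j-1}$. Thus $W_j\preceq Y_{j-1}$.

In both cases, Lemma 4.2(i) proves the claim by induction. Since $Y_g\subseteq U_K$, Lemma 4.6 and (4.1) give $d_{F_K}(Y_g)>3D/4-h\delta$. At most $h\delta$ of these edges cross one of $W_1,\dots,W_g$. So more than $3D/4-2h\delta\ge\delta$ edges remain.

Consider a remaining edge. Its ends lie on the same side of each $W_j$ with $j\le g$. If they were outside $\Omega$, some step would put both on the same side of $Y_j$, and later steps would keep them together. But the edge crosses $Y_g$, so both ends lie in $\Omega$. As $Y_g\cap\Omega=Y\cap\Omega$, the edge also crosses $Y$. □

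### 4.4 Paying for the Rental Cost

**Proof of Theorem 4.1.** Write $\mathsf{OPT}=\mathsf{OPT}(R_1\cup\dots\cup R_N)$. For the fixed size class, we let each owner $i$ rent edges that, together with $F^{-i}$, hit all its critical cuts. The expected total rent will be at most $(8T+1)\mathsf{OPT}$. Doing this for every size class raises all slacks to at least $\delta$, and proves the theorem with $\beta=O(T\log n)$.

*Shared pairs.* Suppose owners $i\ne i'$ have critical cuts $X$ and $X'$ for requests $(s,t,r)$ and $(s,t,r')$. The set $X'$ has nonnegative slack for the first request, and slack less than $\delta$ for the second. Hence $r'>r-\delta$. By (4.1), the set $\mathsf{Sol}([N]\setminus\{i\})$ hits $X$.

We may therefore discard all items of ordered pairs that have critical cuts with two different owners. By Lemma 4.5, at most $2n^4$ items remain. Call them *pending*.

*One round.* There are $T$ rounds. In round $\tau$, put $S=S_\tau$ and $F=\mathsf{Sol}(S)$. A pending item is *dead* if $F$ hits all its cuts. Otherwise it is *live*, and we choose one of its cuts that is not hit as its *witness*. Items with owner in $S$ are dead.

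In each group, orient every pair of pending items in a direction in which $\preceq$ holds. Then build a random search tree, independently of $S$. At each node, choose a uniformly random item as its *pivot*, and send the other items to the lower or upper child according to their orientation with the pivot. The root has depth 0.

Call a node *claimed* if its depth is less than $h$, the owner of its pivot is in $S$, and the pivots of all its proper ancestors are live. Label the witness of an ancestor upper if the path to the node goes to the lower child, and lower otherwise. These witnesses define a zone. The owner of the node's pivot rents the edges of $F_K$ inside this zone. By Lemma 4.7, these edges hit all cuts of all that owner's items in the node.

The pivot of a claimed node is dead, so no claimed node is an ancestor of another. The zones of two claimed nodes in one tree lie on opposite sides of the witness at their lowest common ancestor. They are therefore disjoint, and the rent in this round is at most
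$$\sum_Kc(F_K)\le8c(F)\le8\,\mathsf{OPT}.$$

At the end of the round, two kinds of items stop being pending:

1. dead items whose owner $i$ is not in $S$, since then $F\subseteq F^{-i}$;
2. items that lie in a node claimed by their owner.

*Progress.* Condition on the earlier rounds. Let $u$ be the number of pending items, and let $n_1,n_2$ be the numbers of the two kinds.

Among any three items, at most two choices of pivot put the other two on the same side. A node with $z$ items therefore passes on, in expectation, at most $2\binom z3/z\le\frac23\binom z2$ pairs that share a child. Initially there are at most $2n^8$ pairs, and $(2/3)^{h-1}\cdot2n^8\le1/2$. So with probability at least $1/2$, all nodes have depth less than $h$.

Fix such trees, and fix an item. On its path from the root, take the first node whose pivot has the same owner. This node exists, because the item eventually becomes a pivot. With probability at least $p(1-p)^h\ge p/2$, the owner is in $S$ and the owners of all earlier pivots are not. In that case the item is of the second kind, unless one of the earlier pivots is of the first kind.

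To bound this exception, fix $S$ instead. A node with $z$ items, of which $z_1$ are of the first kind, chooses such a pivot with probability $z_1/z$. So at each depth, the expected number of items in nodes with such a pivot is at most $n_1$. Summing over depths less than $h$ gives

$$\mathbf E\,n_2+h\,\mathbf E\,n_1\ge\frac{pu}4,\qquad\text{and hence}\qquad\mathbf E(n_1+n_2)\ge\frac{u}{8h^2}.$$

After $T$ rounds, the expected number of pending items is at most $2n^4e^{-T/(8h^2)}\le1$. Each owner who still has one rents all of $\mathsf{Sol}([N])$. This adds at most $\mathsf{OPT}$ in expectation, giving the claimed total. □

### 4.5 Paying for the Buying Cost

Theorem 4.1 needs one set that is good for the whole pool. We obtain it by buying the edges that the sampled scenarios would have rented in earlier steps. Each step uses a fresh sample.

**Proof of Theorem 1.3.** Fix $\pi$ and $N$, and let $\Phi=\mathbf E\,\mathsf{OPT}(R_1\cup\dots\cup R_N)$. Let $D_0=2k,D_1,\dots,D_\sigma<1$ be the parameters of the steps.

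We construct random sets $H_\ell$ and random maps $R\mapsto J^\ell(R)$ such that $H_\ell\cup J^\ell(R)$ is $D_\ell$-good for every scenario $R$. At $\ell=0$, all these sets are empty. Put
$$\mathsf{buy}_\ell=\mathbf E\,c(H_\ell),\qquad\mathsf{rent}_\ell=N\cdot\mathbf E\,c(J^\ell(R)),$$
where $R\sim\pi$ is independent of the construction.

For the next step, draw fresh scenarios $R_1,\dots,R_{N-1}$ and fresh sets $S_1,\dots,S_T$. These determine $F^{-N}$. Define
$$H_{\ell+1}=H_\ell\cup\bigcup_{i<N}J^\ell(R_i)\cup F^{-N}.$$

Given a scenario $R$, put $R_N=R$. The set $H=H_\ell\cup\bigcup_{i\le N}J^\ell(R_i)$ is $D_\ell$-good for the whole pool. Let $J_N$ be the set from Theorem 4.1, and define $J^{\ell+1}(R)=J^\ell(R)\cup J_N$. Then
$$H_{\ell+1}\cup J^{\ell+1}(R)=H\cup F^{-N}\cup J_N,$$
which is $D_{\ell+1}$-good for $R$.

Condition on the earlier steps, and let $R\sim\pi$. The pool then consists of $N$ independent draws from $\pi$. The set $H$ and the distribution of $S_1,\dots,S_T$ are symmetric in the indices. So all the sets $J_i$ have the same expected cost, and Theorem 4.1 gives $\mathbf E\,c(J_N)\le\beta\Phi/N$. Also, $F^{-N}$ is a union of at most $T+1$ solutions, each costing at most the optimum of the pool. Therefore

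$$\mathsf{rent}_{\ell+1}\le\mathsf{rent}_\ell+\beta\Phi,\qquad\mathsf{buy}_{\ell+1}\le\mathsf{buy}_\ell+\mathsf{rent}_\ell+(T+1)\Phi.$$

It follows that $\mathsf{buy}_\sigma+\mathsf{rent}_\sigma=O(\sigma^2\beta)\Phi=O(\log^6n\,\log^22k)\,\Phi$.

Since $D_\sigma<1$, the set $H_\sigma\cup J^\sigma(R)$ satisfies $R$, so $\mathsf{OPT}(R\mid H_\sigma)\le c(J^\sigma(R))$. Some outcome of $H_\sigma$ therefore satisfies (1.1). This proves Theorem 1.3, and with it Theorem 1.1. □
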